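\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}

\title{Computing Covariances of Planar Markov Random Fields at an Exponential Rate That Depends Only on the Neighborhood Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\cite{guinness2015} proved that Riemann sums for the covariances of a Gaussian Markov random field on $\Z^2$ with bounded spectral density converge faster than any polynomial. Their constants depend on the model parameters, as do the known exponential bounds for such sums. We show that this dependence is unavoidable when the frequencies and weights are fixed in advance, and that it disappears under an explicit choice adapted to the model. On an $n_1\times n_2$ grid with $n_1\le n_2$, the new sums use $O(M)$ nodes and reproduce the variance of every linear combination of the observations with relative error at most $\exp(Cn_2-cM)$. All constants depend only on the radius of the neighborhood set. The bound also holds for unbounded spectral densities, for every combination with finite variance. For bounded spectral densities, all covariances on the grid are obtained in $O(n_1n_2+M\log^2M)$ operations when $M\ge n_2$, in exact arithmetic with elementary functions and roots of polynomials of bounded degree counted at unit cost. As an application, we bound the error in the Gaussian loglikelihood by a single inequality that is valid throughout the stationary parameter space.
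\end{abstract}

\section{Introduction}

Gaussian Markov random fields (GMRFs) are standard models for spatial data recorded on grids, because their sparse precision matrices make large datasets manageable \citep{rue2005}. A translation invariant GMRF on $\Z^2$ is specified by real coefficients $\eta(\bm h)=\eta(-\bm h)$ that vanish outside $[-r,r]^2$. We call the integer $r\ge1$ the neighborhood radius. The spectral density is $f=1/q$, where
\[
q(\bm\omega)=\sum_{\bm h\in\Z^2}\eta(\bm h)\exp(i\bm\omega'\bm h)
\]
is nonnegative and not identically zero. We write $\mathcal M_r$ for the set of all such models. If $f$ is bounded, then the field is stationary, with covariances
\begin{equation}\label{cov}
K(\bm h)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}f(\bm\omega)\exp(i\bm\omega'\bm h)\,d\bm\omega .
\end{equation}
If $q$ has zeros, then the model is intrinsic, and only certain contrasts have finite variance \citep{besag1995}. A common example is the lattice Mat\'ern family \citep{lindgren2011}, given up to scale by
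\begin{equation}\label{matern}
q(\bm\omega)=(\kappa^2+4-2\cos\omega_1-2\cos\omega_2)^{\nu+1},\qquad \nu=0,1,2,\ldots,
\end{equation}
which becomes intrinsic as the inverse range $\kappa$ tends to zero.

The exact likelihood calculations of \cite{rue2005} and \cite{guinness2015} take the covariances as input. For observations inside a grid of size $\bm n=(n_1,n_2)$, with $n_1$ the shorter side, the latter authors replace \eqref{cov} by its Riemann sum $K(\bm h;J,\bm n)$ over the Fourier frequencies of a grid of size $(n_1J,n_2J)$. Their main theorem states that if $f$ is bounded and $J\ge2$, then for every $p$ and all lags within the observation grid,
\begin{equation}\label{old}
|K(\bm h)-K(\bm h;J,\bm n)|\le C_p\,(n_1J)^{-p}.
\end{equation}
(They omit the factor $1/4\pi^2$.) The constant $C_p$ depends on the model. This matters for inference, because an optimizer or a sampler visits many parameter values, and strongly correlated data draw it toward the intrinsic boundary. The covariance matrix is ill conditioned there, so small errors in its entries need not give a small error in the likelihood.

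More is known about \eqref{old} for a fixed model. Since $f$ is analytic, the sums converge exponentially in $n_1J$ \citep{trefethen2014}. For nearest neighbor models, \cite{hou2024} integrate over one frequency exactly and prove an explicit exponential bound for the trapezoidal rule in the other. Its rate is of order $\kappa$ as $\kappa\to0$. Adaptive methods weaken this dependence. The iterated quadrature of \cite{kaye2023}, recently reviewed by \cite{lallinec2026}, has a cost that grows like a power of the logarithm of the inverse width of the spectral peak. \cite{bruin2022} give rigorous adaptive quadrature for algebraic functions, and it uses on the order of $\log^2(1/\kappa)$ nodes for a test integral with branch points at $\pm i\kappa$. For special models there are also exact formulas \citep{pogany2009} and long distance asymptotics that are uniform near the boundary \citep{liu2026}. We know of no earlier method for general neighborhoods whose cost and relative accuracy are both independent of the coefficients.

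This paper gives such a method. We keep the spectral approach but move the frequencies, and we prove an exponential error bound whose constants depend only on $r$. The bound is relative, it holds for every linear combination of the observations at once, and it does not require $f$ to be bounded. For comparison with \eqref{old}, suppose that $f$ is bounded. Then, in exact arithmetic and with an operation count within one logarithmic factor of that of the Riemann sum, the new approximation $K_M$ satisfies
\begin{equation}\label{new}
|K(\bm h)-K_M(\bm h)|\le K(\bm 0)\exp(-n_1n_2J^2)
\end{equation}
for every stationary model in $\mathcal M_r$. Neither the uniformity nor this exponent is possible for the Riemann sum itself. Exact rules adapted to a model exist by the theorem of \cite{tchakaloff1957}, but they are defined through the very integrals that we wish to compute. Our nodes and weights are obtained from the zeros of one polynomial of degree $O(r^2)$.

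Several ingredients are borrowed. Covering a family of algebraic curves by a bounded number of ramified discs and annuli is the one-dimensional case of the complex cells of \citet[Section 1.2.2]{binyamini2019}. Our growth estimate uses the classical length--area method for multivalent functions \citep{hayman1994}, and is close to the Bernstein inequalities for algebraic functions of \cite{roytwarf1997}. The rule on each piece is a Clenshaw--Curtis product rule \citep{sloan1978}, applied after a hyperbolic version of a substitution used by \cite{dafies2012}. What we add is a quadrature whose relative error does not depend on the shape of the annulus, and its use to control an entire covariance matrix.

Section \ref{methodsection} describes the calculation, states the main results, and shows the limits of fixed frequencies. Section \ref{likelihoodsection} applies the results to the likelihood, and Section \ref{discussionsection} discusses limitations. The longer proofs are in Appendix \ref{proofsection}.

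\section{Uniform Covariance Calculations}\label{methodsection}

Throughout, $1\le n_1\le n_2$, and the constants implied by $O(\cdot)$ depend only on $r$. We integrate over $\omega_1$ by residues and over $\omega_2$ numerically. Put $t=\tan(\omega_2/2)$, so that $e^{i\omega_2}=z(t):=(1+it)/(1-it)$, and define
\[
\tilde q(w,z)=\sum_{\bm h}\eta(\bm h)w^{h_1}z^{h_2},\qquad
D(w,t)=w^{r+1}(1+t^2)^r\,\tilde q(w,z(t)).
\]
Then $D$ is a nonzero polynomial that is divisible by $w$, with degree at most $2r+1$ in $w$ and at most $2r$ in $t$. Let $D_0$ be the product of its distinct irreducible factors. The resultant of $D_0$ and $\partial D_0/\partial w$ with respect to $w$ is a nonzero polynomial in $t$. Let $S\subset\C$ consist of its zeros together with $\pm i$, so that $|S|\le 8r^2+2r+2$.

For $t\notin S$, the leading coefficient of $D_0$ in $w$ does not vanish, and the roots of $D_0(\cdot,t)$ are simple. Thus $D(\cdot,t)$ has the root $0$ and at most $2r$ other distinct roots, which are locally holomorphic in $t$ and have constant multiplicities. For real $t\notin S$ and $m\in\Z$, set
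\begin{equation}\label{residues}
g_m(t)=\sum_{|w|<1}\Res_w\frac{w^{m-1}}{\tilde q(w,z(t))}.
\end{equation}
When $f$ is bounded, $g_m(t)=(2\pi)^{-1}\int_{-\pi}^{\pi} e^{im\omega_1}f(\bm\omega)\,d\omega_1$, and therefore
\begin{equation}\label{oned}
K(\bm h)=\int_\R g_{h_1}(t)\,z(t)^{h_2}\,\frac{dt}{\pi(1+t^2)}.
\end{equation}
The difficulty is that points of $S$ can be arbitrarily close to the real line and to each other. We therefore divide the line into pieces of the following kind.

\vskip11pt
\noindent{\bf Definition}: Let $\xi\in\R$, $\delta\in\{-1,1\}$ and $0\le\alpha<\beta\le\infty$, with $(\alpha,\beta)\ne(0,\infty)$. The interval $\{\xi+\delta\rho:\alpha<\rho<\beta\}$ is a {\it panel} with center $\xi$ if the annulus $\{t\in\C:\alpha/2<|t-\xi|<2\beta\}$ contains no point of $S$.
\vskip11pt

There is no restriction on $\beta/\alpha$, so one panel can span any number of scales.

\begin{lemma}\label{panellemma}
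Apart from finitely many points, $\R$ is a disjoint union of at most $2|S|(5|S|+1)$ panels, which can be constructed explicitly from $S$.
\end{lemma}

Let $\ell$ be the least common multiple of $1,\ldots,2r$, and let $b=(\log2)/(2\ell)$. We parameterize a panel by $t(u)=\xi+\delta e^{\ell u}$ if $\beta<\infty$, and by $t(u)=\xi+\delta e^{-\ell u}$ if $\beta=\infty$. The panel corresponds to an interval $(u_0,u_1)$ with $-\infty\le u_0<u_1<\infty$, and its annulus is the image of the strip
\begin{equation}\label{strip}
u_0-2b<\re u<u_1+2b .
\end{equation}
To integrate a function $F$ over $(u_0,u_1)$, we write $\int_{u_0}^{u_1}F\,du=\int_0^1\Phi\,d\mu$ in one of two ways.

\vskip8pt
\noindent{\it Unbounded interval}: If $u_0=-\infty$, put $s=e^{u-u_1}$, $\Phi(s)=F(u)$, $\Phi(0)=0$ and $d\mu=ds/s$. The moments $\mu_j=\int s^jd\mu$ are $1/j$ for $j\ge1$.

\vskip8pt
\noindent{\it Bounded interval}: If $(u_0,u_1)=(\bar u-\lambda,\bar u+\lambda)$, put
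\[
s=\frac{\sinh^2(v/2)}{\sinh^2(\lambda/2)},\qquad \Phi(s)=F(\bar u+v)+F(\bar u-v),\qquad 0\le v\le\lambda,
\]
and let $\mu$ be the image of $dv$. Integrating the derivative of $\sinh^{2j-1}(v/2)\cosh(v/2)$ gives
\begin{equation}\label{moments}
\mu_0=\lambda,\qquad j\mu_j=\coth(\lambda/2)-\frac{(j-\frac12)\,\mu_{j-1}}{\sinh^2(\lambda/2)} .
\end{equation}
In particular $\mu_1=(\sinh\lambda-\lambda)/(\cosh\lambda-1)$, which is at most $1$ because $1-e^{-\lambda}\le\lambda$.
\vskip8pt

For an integer $M\ge1$, let $\Pi_M\Phi$ be the polynomial of degree at most $M$ that interpolates $\Phi$ at the points $s_j=\sin^2(\pi j/(2M))$, $0\le j\le M$, and define
\[
I_M(F)=\int_0^1\Pi_M\Phi\,d\mu .
\]
In the unbounded case the integral converges because $\Pi_M\Phi(0)=0$. In both cases $I_M(F)$ is a real linear combination of at most $2M+1$ values of $F$.

Given a function $G$ of $t$, we apply $I_M$ on each panel to
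\begin{equation}\label{pullback}
F(u)=G(t(u))\,\frac{\ell\,\delta\,(t(u)-\xi)}{\pi(1+t(u)^2)}
\end{equation}
and add the results. This gives a rule $\sum_{j=1}^NW_jG(t_j)$ for $\int_\R G(t)\,dt/(\pi(1+t^2))$, with real weights and $N=O(M)$ real nodes outside $S$. Our approximation to the covariances is
\begin{equation}\label{rule}
K_M(\bm h)=\re\sum_{j=1}^NW_j\,g_{h_1}(t_j)\,z(t_j)^{h_2}.
\end{equation}

We measure its accuracy on linear combinations of the observations. For real coefficients $\bm a=(a_{\bm x})$ indexed by $\{0,\ldots,n_1-1\}\times\{0,\ldots,n_2-1\}$, the exact and the computed variances are
\[
V(\bm a)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\Big|\sum_{\bm x}a_{\bm x}e^{i\bm\omega'\bm x}\Big|^2f(\bm\omega)\,d\bm\omega,\qquad
V_M(\bm a)=\sum_{\bm x,\bm y}a_{\bm x}a_{\bm y}K_M(\bm x-\bm y).
\]
Both are defined for every model in $\mathcal M_r$, although $V(\bm a)$ may be infinite if the model is intrinsic.

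\begin{theorem}\label{maintheorem}
Let $c=(\log 2)/(4\ell)$. There is a constant $C>0$, depending only on $r$, such that for every model in $\mathcal M_r$, all $n_1\le n_2$, all $M\ge1$ and every $\bm a$ with $V(\bm a)<\infty$,
\[
|V_M(\bm a)-V(\bm a)|\le e^{Cn_2-cM}\,V(\bm a).
\]
In particular, if $f$ is bounded, then $|K_M(\bm h)-K(\bm h)|\le e^{Cn_2-cM}K(\bm 0)$ whenever $|h_1|<n_1$ and $|h_2|<n_2$.
\end{theorem}

The theorem places no condition on the signs of the coefficients, on the anisotropy, or on the set where $q$ is small or zero, which may contain curves. For the model \eqref{matern} with $\kappa=\nu=0$, for instance, it gives every value of the variogram on the grid to the same relative accuracy.

The next theorem gives the cost. We work in exact arithmetic. Each of the following counts as one operation: an arithmetic operation, a comparison, the evaluation of an elementary function, and finding the roots of a polynomial whose degree is bounded in terms of $r$.

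\begin{theorem}\label{costtheorem}
For a model in $\mathcal M_r$ with bounded $f$, and for $M\ge n_2$, the nodes, the weights and all values $K_M(\bm h)$ with $|h_1|<n_1$ and $|h_2|<n_2$ can be computed from $\eta$ in $O(n_1n_2+M\log^2M)$ operations.
\end{theorem}

Both theorems are proved in Appendix \ref{proofsection}. They show that relative error $\varepsilon$ is reached with $M=O(n_2+\log(1/\varepsilon))$. On a square grid and at fixed accuracy, the cost is thus proportional to the number of covariances, however long the range of the field. To obtain \eqref{new}, put $T=n_1n_2J^2$ with $J\ge2$ and take $M=\lceil(C+1)T/c\rceil$. The cost is then $O(T\log^2T)$, against $O(T\log T)$ for the fast Fourier transform behind \eqref{old}.

\subsection{The Lattice Mat\'ern Model}

For the model \eqref{matern} with $\kappa>0$ and any $\nu$, the nonzero roots of $D$ solve $w+1/w=\kappa^2+2+4t^2/(1+t^2)$. They coincide when the right side is $\pm2$, so
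\[
S=\Big\{\pm i,\ \ \pm\frac{i\kappa}{\sqrt{\kappa^2+4}},\ \ \pm i\sqrt{\frac{\kappa^2+4}{\kappa^2+8}}\,\Big\}.
\]
For small $\kappa$, the whole interval
\[
\frac{2\kappa}{\sqrt{\kappa^2+4}}<t<\frac12\sqrt{\frac{\kappa^2+4}{\kappa^2+8}}
\]
is one panel with center $0$. When $\nu=0$, the function $g_0(t)$ is of order $1/t$ there. The variance is therefore spread over about $\log_2(1/\kappa)$ octaves of frequency, each with a comparable share. Bisection would spend nodes on every octave, whereas $I_M$ treats all of them with $2M+1$ nodes.

\subsection{Approximations with Fixed Frequencies}

The following elementary proposition shows that the Riemann sum had to be changed, and that the number of nodes in \eqref{rule} must grow at least linearly in $n_2$.

\begin{proposition}\label{lowerprop}
Consider the model \eqref{matern} with $\nu=0$ and $\kappa>0$.
\begin{enumerate}
\item[(a)] Let $\widehat K$ be a finite sum $\sum_jW_jf(\bm\omega_j)$ or $\sum_jW_jg_0(t_j)$ whose real nodes and weights do not depend on $\kappa$. Then $|\widehat K-K(\bm 0)|/K(\bm 0)$ tends to $1$ or to $\infty$ as $\kappa\to0$.
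\item[(b)] The Riemann sum satisfies $K(\bm 0;J,\bm n)-K(\bm 0)\ge(\kappa^2+4)^{-n_1J-1}$.
\item[(c)] Any sum of the form \eqref{rule} with $N<n_2/2$ assigns variance zero to some $\bm a\ne\bm 0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $q(\bm\omega)$ is comparable to $\kappa^2+\|\bm\omega\|^2$ on $[-\pi,\pi]^2$, the variance $K(\bm 0)$ is of exact order $\log(1/\kappa)$. We have $f(\bm 0)=\kappa^{-2}$ and $g_0(0)=\kappa^{-1}(\kappa^2+4)^{-1/2}$, while the value at any other fixed node stays bounded. Hence $|\widehat K|/K(\bm 0)$ tends to $0$ if the total weight at the origin is zero, and to $\infty$ otherwise.

(b) Expanding $f$ as a geometric series in $(2\cos\omega_1+2\cos\omega_2)/(\kappa^2+4)$ shows that $K\ge0$ and that $K(m,0)\ge(\kappa^2+4)^{-m-1}$ for $m\ge0$. Inserting the Fourier series of $f$ into the Riemann sum gives $K(\bm 0;J,\bm n)=\sum_{\bm k\in\Z^2}K(Jn_1k_1,Jn_2k_2)$, and the claim follows.

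(c) The conditions $\sum_{m=0}^{n_2-1}a_{(0,m)}z(t_j)^m=0$, $1\le j\le N$, are $2N<n_2$ real linear equations. Take a nonzero solution and set the other coefficients to zero.
\end{proof}

\section{Application to Likelihood Calculations}\label{likelihoodsection}

Suppose that a stationary field in $\mathcal M_r$ with mean zero is observed at $n$ distinct locations in the grid, with a nugget of variance $\sigma^2\ge0$. The region may have any shape and any pattern of missing values. Let $\Sigma$ be the covariance matrix of the field at these locations, and let $\Gamma=\Sigma+\sigma^2I$. Write $L$ for the Gaussian loglikelihood of the data vector $\bm Y$ under the covariance matrix $\Gamma$.

We allow either of two approximations $\Sigma_M$ to $\Sigma$. The first replaces $K$ by $K_M$ in every entry. The second follows the decomposition used by \cite{rue2005} and \cite{guinness2015}. It uses $K_M$ only for the covariance matrix $\Sigma_{11}$ of the locations that have an unobserved neighbor, and keeps the exact conditional distribution of the field at the other locations, which is known from $\eta$. Let $L_M$ be the loglikelihood under $\Gamma_M=\Sigma_M+\sigma^2I$.

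\begin{proposition}\label{likelihoodprop}
If $\varepsilon=e^{Cn_2-cM}\le1/2$, then for every stationary model in $\mathcal M_r$, every $\sigma^2\ge0$ and every $\bm Y$, the matrix $\Gamma_M$ is positive definite and
\[
|L_M-L|\le\varepsilon\,\big(n+\bm Y'\Gamma^{-1}\bm Y\big).
\]
\end{proposition}

\begin{proof}
For the first approximation, Theorem \ref{maintheorem} gives $(1-\varepsilon)\Sigma\preceq\Sigma_M\preceq(1+\varepsilon)\Sigma$ in the positive semidefinite order. For the second, it gives these inequalities for $\Sigma_{11}$. They pass to $\Sigma$ because $\Sigma=X\Sigma_{11}X'+\Sigma_c$, where $X$ and $\Sigma_c\succeq0$ are determined by the conditional distribution. They persist after adding $\sigma^2I$. Thus each eigenvalue $\gamma$ of $\Gamma^{-1/2}\Gamma_M\Gamma^{-1/2}$ lies in $[1-\varepsilon,1+\varepsilon]$, so $|\log\gamma|\le2\varepsilon$ and $|\gamma^{-1}-1|\le2\varepsilon$. The log determinants therefore differ by at most $2n\varepsilon$, and the quadratic forms by at most $2\varepsilon\bm Y'\Gamma^{-1}\bm Y$. Each enters the loglikelihood with a factor $1/2$.
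\end{proof}

The condition number of $\Gamma$ plays no role in the choice of $M$. A single value, fixed before the model is fitted, gives this guarantee at every parameter value.

\section{Discussion}\label{discussionsection}

For a planar GMRF with a given neighborhood radius, strong correlation does not increase the number of exact operations needed to compute the covariance matrix to a given relative accuracy. The slow convergence of the Riemann sum near the intrinsic boundary comes from its fixed frequencies. The proof uses the Markov property through the fact that, after one integration, the integrand is an algebraic function. It has a bounded number of singularities, and its degree grows only linearly with the side of the grid.

The results have three limitations. First, the constants are large and deteriorate quickly with $r$. We have not optimized them or run numerical experiments, and the Riemann sum may well be faster when the range is short compared with the grid. Second, we have not analyzed rounding errors. The moment recursion \eqref{moments} and the fast algorithms in the proof of Theorem \ref{costtheorem} can be unstable in floating point, and the working precision they need may depend on the model, the grid and $M$. Third, the argument is two-dimensional. In higher dimensions the partial integrals are in general no longer algebraic, and we leave that case open.

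\appendix

\section{Proofs}\label{proofsection}

We prove the two theorems first. The proof of Theorem \ref{maintheorem} uses Lemma \ref{panellemma} and two further lemmas, all of which are proved afterwards.

\begin{proof}[Proof of Theorem \ref{maintheorem}]
Let $P(w,z)=\sum_{\bm x}a_{\bm x}w^{x_1}z^{x_2}$, and define
\begin{equation}\label{Gdef}
H(w,t)=\frac{P(w,z(t))\,P(1/w,1/z(t))}{w\,\tilde q(w,z(t))},\qquad
G(t)=\sum_{|w|<1}\Res_wH(w,t)\quad(t\in\R\setminus S).
\end{equation}
By \eqref{residues}, $G(t)=\sum_{\bm x,\bm y}a_{\bm x}a_{\bm y}\,g_{x_1-y_1}(t)z(t)^{x_2-y_2}$, and so $V_M(\bm a)=\re\sum_jW_jG(t_j)$.

Since $V(\bm a)<\infty$, the rational function $H(\cdot,t)$ is integrable on the unit circle for almost every real $t$. For such $t$ it has no pole on the circle, and the residue theorem gives
\[
G(t)=\frac1{2\pi}\int_{-\pi}^{\pi}|P(e^{i\omega_1},e^{i\omega_2})|^2f(\bm\omega)\,d\omega_1\ge0 .
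\]
Hence $\int_\R G(t)\,dt/(\pi(1+t^2))=V(\bm a)$.

Fix a panel, and define $F$ by \eqref{pullback}. The map $u\mapsto t(u)$ is injective on the real line, with $|t'(u)|=\ell\delta(t(u)-\xi)$, so
\[
\int_{u_0-2b}^{u_1+2b}|F(u)|\,du\le V(\bm a).
\]
By Lemma \ref{valencelemma} below, $F$ satisfies the hypotheses of Lemma \ref{quadraturelemma} with $p=O(n_2)$. The error on the panel is therefore at most $C_b\exp(2\pi^2p/b-bM/2)\,V(\bm a)$. By Lemma \ref{panellemma} there are $O(1)$ panels, and $b/2=c$. Adding the errors proves the first claim.

If $f$ is bounded, then $g_{-m}=\overline{g_m}$, so $K_M(-\bm h)=K_M(\bm h)$. Write $\bm h=\bm x-\bm y$ with $\bm x$ and $\bm y$ in the grid, and let $\bm a_+$ and $\bm a_-$ be the sum and the difference of their indicator vectors. Then $4K(\bm h)=V(\bm a_+)-V(\bm a_-)$, and the same identity holds for $K_M$ and $V_M$. Since $V(\bm a_+)+V(\bm a_-)=4K(\bm 0)$, the second claim follows.
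\end{proof}

\begin{proof}[Proof of Theorem \ref{costtheorem}]
We use two standard facts. Products of polynomials of degree $m$, and quotients of power series to $m$ terms, cost $O(m\log m)$ operations \citep[Chapters 8 and 9]{gathen2013}. A transposed Vandermonde system with $m$ distinct nodes can be solved in $O(m\log^2m)$ operations \citep{kaltofen1989}. It follows from the first fact that a sum of $O(M)$ rational functions of bounded degree, all regular at $0$, can be expanded to $O(M)$ terms in $O(M\log^2M)$ operations. One adds the fractions in pairs along a binary tree and then divides.

Computing $D_0$, $S$ and the panels involves only polynomials of bounded degree and costs $O(1)$. The nodes and moments cost $O(M)$. On each panel, the weights attached to $s_0,\ldots,s_M$ solve the transposed Vandermonde system with right side $\mu_0,\ldots,\mu_M$. In the unbounded case we may put $\mu_0=0$, because this affects only the weight of $\Phi(0)=0$.

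Write $z_j=z(t_j)$. The integral formula for $g_m$ gives, for each $j$,
\begin{equation}\label{yw}
\sum_{\bm k}\eta(\bm k)\,z_j^{k_2}\,g_{m+k_1}(t_j)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{im\omega_1}d\omega_1=0\qquad(m\ne0).
\end{equation}
This is a nontrivial linear recurrence in $m$ of order at most $2r$. Therefore $\sum_{m\ge0}g_m(t_j)X^m$ is a rational function of bounded degree, and it can be found in $O(1)$ operations from \eqref{yw} and a bounded number of the values \eqref{residues}. For fixed $h_2$, we multiply these functions by $W_jz_j^{h_2}$, add, expand and take real parts. This gives $K_M(\bm h)$ for $0\le h_1<n_1$. For fixed $h_1\in\{0,\ldots,2r\}$, expanding
\[
\sum_j\frac{W_j\,g_{h_1}(t_j)\,z_j^{1-n_2}}{1-z_jX}
\]
likewise gives $K_M(\bm h)$ for $|h_2|<n_2$. We use these calculations on the $O(1)$ lines of lags with $0\le h_1\le2r$ or $n_2-2r\le|h_2|<n_2$, at a total cost of $O(M\log^2M)$.

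By \eqref{yw}, $K_M$ satisfies the usual covariance recurrence $\sum_{\bm k}\eta(\bm k)K_M(\bm h+\bm k)=0$ exactly whenever $h_1\ne0$. Let $\bm k^*$ be the lexicographically largest point with $\eta(\bm k^*)\ne0$. For $2r<h_1<n_1$ and $|h_2|<n_2-2r$, the recurrence at $\bm h-\bm k^*$ reads
\[
K_M(\bm h)=-\frac1{\eta(\bm k^*)}\sum_{\bm k\ne\bm k^*}\eta(\bm k)\,K_M(\bm h-\bm k^*+\bm k).
\]
Each lag that occurs on the right precedes $\bm h$ lexicographically and lies in $[0,n_1)\times(-n_2,n_2)$. The remaining values with $h_1\ge0$ can therefore be filled in at a cost of $O(1)$ each. Those with $h_1<0$ follow by symmetry.
\end{proof}

\begin{proof}[Proof of Lemma \ref{panellemma}]
Let $\Xi=\{\re\zeta:\zeta\in S\}$. Cut $\R$ at the points of $\Xi$ and at the midpoints between consecutive ones. This gives at most $2|S|$ intervals of the form $\{\xi+\delta\rho:0<\rho<\rho^*\}$, where $\rho^*\le\infty$ and $\xi$ is the point of $\Xi$ nearest to every point of the interval. On such an interval,
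\begin{equation}\label{nearest}
|\xi+\delta\rho-\zeta|\ge|\xi+\delta\rho-\re\zeta|\ge\rho\qquad\text{for all }\zeta\in S.
\end{equation}
Cut the interval again at those of the values $\rho=2^{j/2}|\zeta-\xi|$, with $\zeta\in S$ and $j=-2,\ldots,2$, that lie in $(0,\rho^*)$. This produces at most $5|S|+1$ pieces. We show that each piece $\rho_1<\rho<\rho_2$ is a panel.

Suppose first that $(\rho_1,\rho_2)$ meets $(|\zeta-\xi|/2,\,2|\zeta-\xi|)$ for some $\zeta\in S$. Then it lies between two consecutive values $2^{j/2}|\zeta-\xi|$, so $\rho_1>0$ and $\rho_2\le\sqrt2\rho_1$. By \eqref{nearest}, the distance from $\xi+\delta\rho_1$ to $S$ is at least $\rho_1>2(\rho_2-\rho_1)$. The piece is a panel with center $\xi+\delta\rho_1$, $\alpha=0$ and $\beta=\rho_2-\rho_1$.

Otherwise every $\zeta\in S$ satisfies $|\zeta-\xi|\le\rho_1/2$ or $|\zeta-\xi|\ge2\rho_2$. Taking $\zeta=i$ shows that $(\rho_1,\rho_2)\ne(0,\infty)$. The piece is a panel with center $\xi$, $\alpha=\rho_1$ and $\beta=\rho_2$.
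\end{proof}

For $p\ge1$, we call a function on the strip \eqref{strip} {\it $p$-valent} if it is holomorphic, has period $2\pi i$, and takes each complex value, with finitely many exceptions, at no more than $p$ points modulo $2\pi i$. Constants are $p$-valent in this sense.

\begin{lemma}\label{valencelemma}
On every panel, the function $F$ defined by \eqref{pullback} and \eqref{Gdef} for real $u\in(u_0-2b,u_1+2b)$ extends to a $p$-valent function on the strip \eqref{strip}, with $p=O(n_2)$.
\end{lemma}

\begin{proof}
{\it The roots.} The strip is simply connected and $t(u)$ avoids $S$. Hence the distinct nonzero roots of $D(\cdot,t(u))$ are holomorphic functions $w_1(u),\ldots,w_k(u)$, with $0\le k\le2r$, and
\[
D(w,t)=d(t)\,w^{m_0}\prod_{j=1}^k(w-w_j)^{m_j},\qquad m_0+\cdots+m_k\le2r+1,
\]
where the polynomial $d$ has no zeros outside $S$. The shift $u\mapsto u+2\pi i/\ell$ leaves $t(u)$ unchanged, so it permutes the $w_j$. The order of this permutation divides $\ell$, and thus each $w_j$ has period $2\pi i$.

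For real $u$ we have $|z|=1$, so $\tilde q(1/\bar w,z)=\overline{\tilde q(w,z)}$. The reflection $w\mapsto1/\bar w$ therefore permutes the roots. Since they are continuous and distinct, this permutation is the same for all real $u$ in the strip. A root lies on the unit circle exactly when the reflection fixes it. So each root stays on the circle, stays inside it, or stays outside it. Consequently $G(t(u))$ is the sum of the residues of $H$ at $0$ and at a fixed subset of the $w_j$.

\vskip6pt
\noindent{\it The residues.} We can write
\[
H(w,t)=\frac{A(w,t)}{w^{n_2}(1+t^2)^{n_2}D(w,t)},
\]
where $A=w^{n_2+r}(1+t^2)^{n_2+r}P(w,z(t))P(1/w,1/z(t))$ is a polynomial of degree at most $2n_2+2r$ in each variable. By the Leibniz rule, the residue at $w_j$ is a sum of $O(1)$ constant multiples of terms
\begin{equation}\label{term}
\frac{(\partial_w^{\,m}A)(w_j,t)}{d(t)\,(1+t^2)^{n_2}\,w_j^{e_0}\prod_{l\ne j}(w_j-w_l)^{e_l}},
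\end{equation}
in which all exponents are $O(n_2)$.

The residue at $0$ is $(1+t^2)^{-n_2}$ times the coefficient of $w^{n_2+m_0-1}$ in the power series $A\,w^{m_0}/D$. Let $d_0(t)$ be the coefficient of $w^{m_0}$ in $D$. It equals $\pm d(t)\prod_j w_j^{m_j}$, so it does not vanish on the strip. By induction on $m$, the coefficient of $w^m$ in $w^{m_0}/D$ is a polynomial in $t$ of degree at most $2rm$, divided by $d_0^{m+1}$. The residue at $0$ is therefore a rational function of $t$ of degree $O(n_2)$, whose finite poles are among $\pm i$ and the zeros of $d_0$.

None of these denominators vanishes on the strip, so the same formulas extend $F$ to a holomorphic function with period $2\pi i$.

\vskip6pt
\noindent{\it The valence.} The functions $t,w_1,\ldots,w_k$ generate a field $\mathcal F$ of meromorphic functions on the strip, with $[\mathcal F:\C(t)]\le(2r)!$. It is the function field of a compact Riemann surface. For $\varphi\in\mathcal F$, let $\deg\varphi$ be the number of poles of $\varphi$ on this surface, counted with multiplicity. If $\varphi$ is not constant, then $\deg\varphi=\deg(1/\varphi)=[\mathcal F:\C(\varphi)]$ \citep[Theorem 1.4.11]{stichtenoth2009}. Counting poles shows that a polynomial of degree at most $m$ in each of $\varphi$ and $\psi$ has degree at most $m(\deg\varphi+\deg\psi)$. This covers sums and products, with $m=1$.

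We have $\deg t\le(2r)!$. If $w_j$ is not constant, then $D(w_j,t)=0$ is a nontrivial equation of degree at most $2r$ for $t$ over $\C(w_j)$, so
\[
\deg w_j=[\mathcal F:\C(t,w_j)]\,[\C(t,w_j):\C(w_j)]\le(2r)!\,2r .
\]
It follows that each term \eqref{term} has degree $O(n_2)$, as does the residue at $0$. Hence $\deg F=O(n_2)$.

If $F$ is constant, there is nothing more to prove. Otherwise $t$ satisfies an identity $\sum_{j=0}^m\chi_j(F)\,t^j=0$, where $1\le m\le\deg F$, the $\chi_j$ are polynomials, and $\chi_m\ne0$. If $\chi_m(\gamma)\ne0$, then the equation $F(u)=\gamma$ leaves at most $m$ possible values for $t(u)$. Each of them arises from at most $\ell$ values of $u$ modulo $2\pi i$. So we may take $p=\ell\deg F$.
\end{proof}

The last lemma is the source of the uniformity, since its constant does not depend on the length of the interval.

\begin{lemma}\label{quadraturelemma}
Let $F$ be $p$-valent on the strip \eqref{strip}, and suppose that $\Lambda=\int_{u_0-2b}^{u_1+2b}|F(u)|\,du$ is finite. Then
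\[
\Big|\int_{u_0}^{u_1}F\,du-I_M(F)\Big|\le C_b\exp\Big(\frac{2\pi^2p}{b}-\frac{bM}2\Big)\Lambda,
\]
where $C_b$ depends only on $b$.
\end{lemma}

\begin{proof}
We identify points that differ by a multiple of $2\pi i$, so that vertical lines become circles. The function $F$ has a Laurent expansion $F(u)=\sum_kc_ke^{ku}$. If $u_0=-\infty$, then $F$ is a holomorphic function of $e^u$ on a punctured disc. By Picard's theorem and the valence bound, the singularity at the puncture is not essential. Since $\Lambda<\infty$, the leading power must then be positive, so in this case $c_k=0$ for $k\le0$.

\vskip6pt
\noindent{\it The size of $F$.} Let $B$ be the supremum of $|F|$ on $u_0-b\le\re u\le u_1+b$. We claim that
\begin{equation}\label{growth}
B\le\frac2b\,e^{\Delta}\Lambda,\qquad\text{where }\Delta=\frac{2\pi^2p}b .
\end{equation}
We may assume that $B>0$. By the maximum principle, $B$ is attained on the circle $\re u=u_1+b$ or, if $u_0$ is finite, on the circle $\re u=u_0-b$. The two cases are symmetric, so assume the first. For each $x\in(u_1+b,u_1+2b)$, the circle $\re u=x$ contains a point where $|F|\ge B$. Otherwise $F$ would be nonconstant, and $|F|$ would have an interior maximum on $u_0-b\le\re u\le x$.

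Define
\[
E=\{x\in(u_1+b,u_1+2b):|F(x)|\le Be^{-\Delta}\},\qquad U=\{u:Be^{-\Delta}<|F(u)|<B\}.
\]
For $x\in E$, the function $\log|F|$ crosses the interval $(\log B-\Delta,\log B)$ at least twice along the circle $\re u=x$. By the Cauchy--Schwarz inequality,
\[
4\Delta^2\le\Big(\int_0^{2\pi}\Big(1_U\Big|\frac{F'}F\Big|\Big)(x+iy)\,dy\Big)^2
\le2\pi\int_0^{2\pi}\Big(1_U\Big|\frac{F'}F\Big|^2\Big)(x+iy)\,dy .
\]
We integrate over $x\in E$ and change variables to $\gamma=F(u)$. The Jacobian is $|F'|^2$, and almost every $\gamma$ has at most $p$ preimages. Writing $|E|$ for the measure of $E$ and $d^2\gamma$ for area, we obtain
\[
\frac{2\Delta^2}{\pi}|E|\le\iint_U\Big|\frac{F'}F\Big|^2dx\,dy\le p\iint_{Be^{-\Delta}<|\gamma|<B}\frac{d^2\gamma}{|\gamma|^2}=2\pi p\Delta .
\]
Thus $|E|\le\pi^2p/\Delta=b/2$. On the rest of $(u_1+b,u_1+2b)$ we have $|F|>Be^{-\Delta}$, so $\Lambda\ge(b/2)Be^{-\Delta}$. This is \eqref{growth}.

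\vskip6pt
\noindent{\it The quadrature error.} Apply Cauchy's estimate on $\re u=u_1+b$ for $k\ge0$, and, if $u_0$ is finite, on $\re u=u_0-b$ for $k<0$. It gives
\[
|c_ke^{ku}|\le Be^{-|k|b}\qquad(u_0\le u\le u_1).
\]
If $u_0=-\infty$, the bound holds with the additional factor $e^{k(u-u_1)}$, and only $k\ge1$ occurs. In both cases the integral and $I_M$ can therefore be applied to the series term by term.

Let $\Phi_k$ be the function of $s$ that corresponds to $c_ke^{ku}$. It is $c_ke^{ku_1}s^k$ in the unbounded case. In the bounded case it is $2c_ke^{k\bar u}\cosh(kv)$, where $\cosh v=1+2s\sinh^2(\lambda/2)$. Either way, $\Phi_k$ is a polynomial of degree at most $|k|$, and $|\Phi_k|\le2Be^{-|k|b}$ on $[0,1]$. The terms with $|k|\le M$ are thus integrated exactly.

For $|k|>M$, expand $\Phi_k$ in the Chebyshev polynomials $T_m(1-2s)$, $0\le m\le|k|$. Each coefficient has modulus at most $2\max|\Phi_k|\le4Be^{-|k|b}$. Since $1-2s_j=\cos(\pi j/M)$, the interpolant of $T_m(1-2s)$ is $T_{m'}(1-2s)$, where $m'\le m$ is the distance from $m$ to $2M\Z$. The difference of these two polynomials vanishes at $s=0$. Its derivative is at most $4k^2$ in modulus, because $|T_m'|\le m^2$ on $[-1,1]$. At most $|k|$ indices $m$ contribute, so
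\[
|\Phi_k(s)-\Pi_M\Phi_k(s)|\le16|k|^3Be^{-|k|b}\,s\qquad(0\le s\le1).
\]
Now $\int s\,d\mu=\mu_1\le1$, whatever the length of the interval. The total error is therefore at most
\[
32B\sum_{k>M}k^3e^{-kb}\le32Be^{-bM/2}\sum_{k\ge1}k^3e^{-kb/2}.
\]
Together with \eqref{growth}, this proves the lemma with $C_b=(64/b)\sum_{k\ge1}k^3e^{-kb/2}$.
\end{proof}

\end{document}
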